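\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[round]{natbib}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\bias}{bias}
\DeclareMathOperator{\MSE}{MSE}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{\bf A Short Proof of the Bias and Variance Expansions for
Generalised Exponential Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the bias and variance expansions of Craig
and Barreto-Souza for the generalised exponential (GE) kernel density
estimator (KDE). A random variable with the GE kernel as its density is, after
shifting and rescaling, a Gumbel variable plus an explicitly bounded error.
The bias then follows from one Taylor expansion, and the variance from one
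elementary integral. No cumulants, polygamma asymptotics or beta exponential
distributions are needed. Under the original assumption on the density, the
remainders are uniform in the point of estimation, so that the interior and the
boundary are treated together. The argument also covers the second GE KDE, and
it shows where the original statements need qualification near the origin.
\end{abstract}

\section{Introduction}

Given independent observations $X_1,\ldots,X_n$ with common density $f$, the
kernel density estimator (KDE) of \citet{rosenblatt} and \citet{parzen}
averages shifted and rescaled copies of one fixed density. Its expectation at
$x$ therefore has the form
\[
\E\widehat f(x)=\E f(x+bY),
\]
where $b$ is the bandwidth and the law of $Y$ depends on neither $x$ nor $b$.
This is why its bias can be read off from Taylor's formula.

For positive data, kernels supported on $(0,\infty)$ are often preferred.
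Examples are the gamma kernels of \citet{chen} and the inverse Gaussian and
reciprocal inverse Gaussian kernels of \citet{scaillet}. The law of $Y$ now
changes with $x$ and $b$, and the Taylor remainder has to be controlled.

\citet{cbs} introduced two such estimators based on the generalised
exponential (GE) distribution. Their main result, Theorem 2.1, gives the bias
of the first estimator, and their Theorem 2.2 gives its variance. Their proof,
the only one we know of, expands $f$ about the mean of the kernel and then
expands again to return to $x$. It bounds the remainder by a sixth central
moment, which is estimated through cumulants and the asymptotics of polygamma
functions. For the variance, these steps are repeated for a beta exponential
distribution. Their Theorem 4.1, on the second estimator, also uses an
expansion of the inverse digamma function.

The aim of this paper is to replace these steps by the inequality
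\begin{equation}\label{eq:elem}
ue^{-u}\le 1-e^{-u}\le u,\qquad u>0.
\end{equation}
It traps $Y$ between two random variables that do not depend on $x$ or $b$,
after which the classical argument applies. The comparison itself is borrowed
from extreme value theory. For integer shape, a GE variable is a maximum of
independent exponential variables, and the coupling of such a maximum with a
Gumbel variable, our Lemma~\ref{lem:coupling}, appears in
\citet[Theorem 2.2]{hartigan}. Quantile couplings of extremes are studied
systematically by \citet{bobbia}. In density estimation, \citet{hoffmann}
analysed several asymmetric kernels through their Gaussian limits, and
\citet{khan} used a Gumbel density directly as a kernel. Our contribution is to
observe that the coupling yields all three theorems of \citet{cbs}, with
uniform remainders.

Section~\ref{sec:GE} contains the complete proofs for the first GE KDE.
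Section~\ref{sec:GE2} deals with the second one, and
Section~\ref{sec:conclusion} concludes.

\section{Generalised exponential kernels and the Gumbel law}\label{sec:GE}

The GE law with shape $\alpha>0$ and scale $b>0$ has distribution function
$F(z)=(1-e^{-z/b})^\alpha$ and density
\[
K_{\alpha,b}(z)=\frac{\alpha}{b}\,(1-e^{-z/b})^{\alpha-1}e^{-z/b},\qquad z>0;
\]
see \citet{ge}. By the substitution $u=1-e^{-z/b}$, its mean is
\begin{equation}\label{eq:mean}
\int_0^\infty\{1-F(z)\}\,dz=b\int_0^1\frac{1-u^\alpha}{1-u}\,du
=b\,[\psi(\alpha+1)+\gamma],
\end{equation}
where $\gamma$ is Euler's constant and the last step is the classical integral
formula for the digamma function $\psi$. The first GE KDE is
\[
\widehat f_{GE}(x)=\frac1n\sum_{i=1}^nK_{e^{x/b},\,b}(X_i),\qquad x>0.
\]

We work under the assumption of \citet{cbs}:
\begin{itemize}
\item[(A)] the density $f$ has three derivatives on $(0,\infty)$, and
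$|f'''|\le M<\infty$.
\end{itemize}
Then $f$, $f'$ and $f''$ are also bounded. Indeed, the polynomial
$p_x(t)=f(x)+tf'(x)+t^2f''(x)/2$ is within $Mt^3/6$ of $f(x+t)$ for $t\ge0$, so
$\int_0^1|p_x(t)|\,dt\le1+M/24$ for every $x$, and all norms on polynomials of
degree at most two are equivalent. In particular $f$, $f'$ and $f''$ are
Lipschitz, and their values at $0$ are defined as limits. Unless stated
otherwise, the constants in $O(\cdot)$ depend only on $f$.

Throughout, $W$ is a standard exponential variable and $G=-\log W$ is the
associated Gumbel variable. Both have finite moments of all orders, and
\[
\E G=-\Gamma'(1)=\gamma,\qquad \E G^2=\Gamma''(1)=\gamma^2+\pi^2/6 .
\]

\begin{lemma}\label{lem:coupling}
For $\alpha>0$, let $Y_\alpha=-\log\{\alpha(1-e^{-W/\alpha})\}$. Then
$\zeta=b(\log\alpha+Y_\alpha)$ has density $K_{\alpha,b}$, and
\begin{equation}\label{eq:sandwich}
G\le Y_\alpha\le G+W/\alpha .
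\end{equation}
\end{lemma}

\begin{proof}
We have $1-e^{-\zeta/b}=e^{-W/\alpha}$, so $F(\zeta)=e^{-W}$, which is uniform
on $(0,1)$. This proves the first claim. For the second, put $u=W/\alpha$ in
\eqref{eq:elem}, multiply by $\alpha$ and take logarithms.
\end{proof}

As $b\to0$, we call $x=x(b)$ a \emph{boundary} point if $x/b\to c\in(0,\infty)$,
and an \emph{interior} point if $x/b\to\infty$ with $e^{-x/b}=o(b)$. Every
fixed $x>0$ is interior. The last condition is implicit in the original proof,
and Remark~\ref{rem:interior} shows that it cannot be dropped.

\begin{theorem}\label{thm:bias}
Let $m(t)=\psi(e^t+1)+\gamma-t$. Then $0\le m(t)-\gamma\le e^{-t}$ for $t>0$
and, under {\rm(A)}, for all $x,b>0$,
\begin{equation}\label{eq:bias}
\bias\big(\widehat f_{GE}(x)\big)
=b\,m(x/b)f'(x)+\tfrac12(\gamma^2+\pi^2/6)\,b^2f''(x)+O(b^2e^{-x/b}+b^3).
\end{equation}
In particular, as $b\to0$,
\begin{equation}\label{eq:cases}
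\bias\big(\widehat f_{GE}(x)\big)=
\begin{cases}
b\gamma f'(x)+\frac12(\gamma^2+\pi^2/6)\,b^2f''(x)+o(b^2),
 &\text{for interior }x,\\[2pt]
b\,[\psi(e^c+1)+\gamma-c]\,f'(0)+o(b),&\text{for }x/b\to c.
\end{cases}
\end{equation}
\end{theorem}

\begin{proof}
Put $\alpha=e^{x/b}>1$ and $Y=Y_\alpha$. By Lemma~\ref{lem:coupling}, $x+bY$ has
density $K_{\alpha,b}$. Hence $\E\widehat f_{GE}(x)=\E f(x+bY)$, and
$\E Y=m(x/b)$ by \eqref{eq:mean}. By \eqref{eq:sandwich}, $|Y|\le D:=|G|+W$, so
Taylor's formula gives
\begin{equation}\label{eq:taylor}
\Big|\E f(x+bY)-f(x)-bf'(x)\,\E Y-\tfrac12b^2f''(x)\,\E Y^2\Big|
\le\tfrac16Mb^3\,\E D^3 .
\end{equation}
Again by \eqref{eq:sandwich},
\[
0\le\E Y-\gamma\le1/\alpha,\qquad |\E Y^2-\E G^2|\le2\,\E(DW)/\alpha .
\]
This proves the bound on $m$ and \eqref{eq:bias}. For interior $x$ we have
$m(x/b)=\gamma+o(b)$, while for $x/b\to c$ we have
$m(x/b)f'(x)\to m(c)f'(0)$. This gives \eqref{eq:cases}.
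\end{proof}

\begin{theorem}\label{thm:var}
Under {\rm(A)}, for all $x,b>0$ and $n\ge1$,
\begin{equation}\label{eq:var}
\Var\big(\widehat f_{GE}(x)\big)
=\frac{f(x)}{4nb}\,\frac{e^{x/b}}{e^{x/b}-1/2}+O\Big(\frac1n\Big).
\end{equation}
In particular, as $b\to0$,
\[
\Var\big(\widehat f_{GE}(x)\big)=
\begin{cases}
\dfrac{f(x)}{4nb}+o\Big(\dfrac1{nb}\Big),&\text{for }x/b\to\infty,\\[10pt]
\dfrac{f(x)}{4nb}\,\dfrac{e^c}{e^c-1/2}+o\Big(\dfrac1{nb}\Big),
 &\text{for }x/b\to c.
\end{cases}
\]
\end{theorem}

\begin{proof}
Keep the notation above and evaluate the kernel at $\zeta=x+bY$. Since
$1-e^{-\zeta/b}=e^{-W/\alpha}$,
\[
V:=bK_{\alpha,b}(\zeta)=\alpha\,e^{-(1-1/\alpha)W}(1-e^{-W/\alpha}).
\]
From \eqref{eq:elem} and $\E e^{-sW}=1/(1+s)$, $s>-1$, we get, for any
$\alpha>1/2$,
\begin{equation}\label{eq:V}
0\le V\le We^{-(1-1/\alpha)W},\qquad
\E V=\alpha\Big(\frac1{2-1/\alpha}-\frac12\Big)
=\frac14\,\frac{\alpha}{\alpha-1/2}.
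\end{equation}
As $f$ is bounded and Lipschitz,
\begin{equation}\label{eq:second}
\Var K_{\alpha,b}(X_1)=\frac1b\,\E[Vf(\zeta)]-[\E f(\zeta)]^2
=\frac{f(x)}b\,\E V+O\big(1+\E(V|Y|)\big).
\end{equation}
Here $\alpha>1$, so $V|Y|\le WD$ and the remainder is $O(1)$. Dividing by $n$
gives \eqref{eq:var}, and the two cases follow.
\end{proof}

For fixed $x>0$, the mean squared error (MSE) is therefore
\[
\MSE\big(\widehat f_{GE}(x)\big)=b^2\gamma^2f'(x)^2
+b^3\gamma\Big(\gamma^2+\frac{\pi^2}6\Big)f'(x)f''(x)
+\frac{f(x)}{4nb}+o\Big(b^3+\frac1{nb}\Big).
\]

\begin{remark}[The interior case]\label{rem:interior}
\citet{cbs} label the first line of \eqref{eq:cases} by $x/b\to\infty$ alone.
Their proof uses $e^{-x/b}=o(b^k)$ for every $k$, which is more than we
require. Formula \eqref{eq:bias} settles all the remaining cases. As
$\alpha\to\infty$, the variable $\alpha(Y_\alpha-G)$ tends to $W/2$ and stays in
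$[0,W]$, so $m(t)-\gamma\sim e^{-t}/2$ as $t\to\infty$ by dominated convergence.
Hence, when $x/b\to\infty$, the first line of \eqref{eq:cases} holds \emph{if
and only if} $e^{-x/b}f'(x)=o(b)$. For example, with $f(x)=e^{-x}$ and
$x=b\log(1/b)$, it misses a term $-b^2/2$.
\end{remark}

\section{The GE KDE parameterised by the mean}\label{sec:GE2}

The second integral in \eqref{eq:mean} increases continuously and strictly from
$0$ to $\infty$ with $\alpha$. The equation $\psi(\nu(t)+1)+\gamma=t$ therefore
defines an increasing bijection $\nu$ of $(0,\infty)$. At $\alpha=1/2$ the
integral equals
\[
c_0=\int_0^1\frac{du}{1+\sqrt u}=2-2\log2\approx0.614,
\]
so that $\nu(c_0)=1/2$. The second estimator of \citet{cbs}, called GE2, uses
the kernel with mean $x$:
\[
\widehat f_{GE2}(x)=\frac1n\sum_{i=1}^nK_{\nu(x/b),\,b}(X_i),\qquad x>0.
\]
To treat it, we only have to centre $Y_\alpha$.

\begin{theorem}\label{thm:ge2}
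Assume {\rm(A)}, fix $\delta>0$ and write $\nu=\nu(x/b)$. For $x/b\ge\delta$,
with constants depending only on $f$ and $\delta$,
\[
\bias\big(\widehat f_{GE2}(x)\big)=\tfrac12b^2\Var(Y_\nu)f''(x)+O(b^3),
\qquad \Var(Y_\nu)=\frac{\pi^2}6+O\Big(\frac1\nu\Big),
\]
and, if $\delta>c_0$,
\[
\Var\big(\widehat f_{GE2}(x)\big)
=\frac{f(x)}{4nb}\,\frac{\nu}{\nu-1/2}+O\Big(\frac1n\Big).
\]
In particular, as $b\to0$ and $x/b\to\infty$,
\[
\bias\big(\widehat f_{GE2}(x)\big)=\frac{\pi^2}{12}\,b^2f''(x)+o(b^2),\qquad
\Var\big(\widehat f_{GE2}(x)\big)=\frac{f(x)}{4nb}+o\Big(\frac1{nb}\Big).
\]
\end{theorem}

\begin{proof}
Put $a=\nu(\delta)\le\nu$, and now let $Y=Y_\nu-\E Y_\nu$. The variable $\zeta$
of Lemma~\ref{lem:coupling}, with $\alpha=\nu$, has mean $x$, so again
$\zeta=x+bY$. By \eqref{eq:sandwich},
\[
|Y-(G-\gamma)|\le(W+1)/\nu,\qquad |Y|\le D:=|G-\gamma|+(W+1)/a .
\]
Thus \eqref{eq:taylor} holds with this $Y$ and $D$. Since $\E Y=0$ and
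$|\E Y^2-\pi^2/6|\le2\,\E[D(W+1)]/\nu$, the bias follows.

If $\delta>c_0$, then $a>1/2$, and \eqref{eq:V} and \eqref{eq:second} hold with
$\alpha=\nu$. Moreover $V|Y|\le DWe^{(1/a-1)W}$, which is integrable because
$1/a-1<1$. This gives the variance. Finally, $\nu\to\infty$ when
$x/b\to\infty$.
\end{proof}

Take $\delta=1$ and fix $A>0$. By dominated convergence, as $b\to0$,
\[
\int_b^A\MSE\big(\widehat f_{GE2}(x)\big)\,dx
=\frac{\pi^4b^4}{144}\int_0^Af''(x)^2\,dx+\frac1{4nb}\int_0^Af(x)\,dx
+o\Big(b^4+\frac1{nb}\Big),
\]
which is $O(n^{-4/5})$ for $b$ of order $n^{-1/5}$. With $A=\infty$, the two
leading terms are the approximate mean integrated squared error (MISE) that
\citet{cbs} minimise. Two remarks on the boundary complete the picture.

\begin{remark}[Boundary constants]
Theorem 4.1 of \citet{cbs} is stated without restriction on $x$, but its
argument concerns $x/b\to\infty$. When $x/b\to c$, Theorem~\ref{thm:ge2} shows
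that the constants change. Since $\Var(Y_\nu)=\pi^2/6-\psi'(\nu+1)$
\citep{ge}, the factor $\pi^2/12$ in the bias becomes
$\pi^2/12-\psi'(\nu(c)+1)/2$. For $c>c_0$, the variance has the form given in
Theorem~\ref{thm:var}, with $\nu(c)$ in place of $e^c$.
\end{remark}

\begin{remark}[Finiteness of the variance]
The threshold $c_0$ is sharp. If $x\le c_0b$, then $\nu\le1/2$, and
$K_{\nu,b}(z)^2$ is of exact order $z^{2\nu-2}$ as $z\to0$, which is not
integrable. When $f(0)>0$, the variance of $\widehat f_{GE2}(x)$ is then
infinite, and so is the exact MISE over $(0,\infty)$. When $f(0)=0$, the bound
$f(z)\le z\sup|f'|$ gives
\[
n\Var\big(\widehat f_{GE2}(x)\big)\le\sup|f'|\int_0^\infty zK_{\nu,1}(z)^2\,dz .
\]
The right side is bounded for $\nu$ in compact subsets of $(0,\infty)$. The
variance is then $O(1/n)=o(1/(nb))$ whenever $x/b\to c>0$, which is what the
original formula asserts in this case, because $f(x)\to0$.
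\end{remark}

\section{Concluding remarks}\label{sec:conclusion}

This paper derived the bias and variance of both GE KDEs from the single
comparison $G\le Y_\alpha\le G+W/\alpha$. The assumption on $f$ is the original
one. At a fixed point, the remainders improve from $o(b^2)$ and $o(1/(nb))$ to
$O(b^3)$ and $O(1/n)$, and the boundary needs no separate calculation.

The proof also explains the interior constants. The numbers $\gamma$,
$\gamma^2+\pi^2/6$ and $\pi^2/6$ are the mean, second moment and variance of the
Gumbel law, and $1/4=\E(We^{-W})$ is the integral of its squared density. Away
from the origin, the two estimators thus have the bias and variance expansions
of a classical KDE with a Gumbel kernel, centred at its mode for GE and at its
mean for GE2.

\begin{thebibliography}{99}

\bibitem[Bobbia et~al.(2019)]{bobbia}
Bobbia, B., Dombry, C., and Varron, D. (2019).
The coupling method in extreme value theory. arXiv:1912.03155.

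\bibitem[Chen(2000)]{chen}
Chen, S.~X. (2000). Probability density function estimation using gamma
kernels. \emph{Annals of the Institute of Statistical Mathematics},
52:471--480.

\bibitem[Craig and Barreto-Souza(2026)]{cbs}
Craig, L.~M. and Barreto-Souza, W. (2026). Generalised exponential kernels for
nonparametric density estimation. arXiv:2602.15731.

\bibitem[Gupta and Kundu(2007)]{ge}
Gupta, R.~D. and Kundu, D. (2007). Generalized exponential distribution:
Existing results and some recent developments. \emph{Journal of Statistical
Planning and Inference}, 137:3537--3547.

\bibitem[Hartigan(2013)]{hartigan}
Hartigan, J.~A. (2013). Bounding the maximum of dependent random variables.
arXiv:1312.1207.

\bibitem[Hoffmann and Jones(2015)]{hoffmann}
Hoffmann, T. and Jones, N.~S. (2015). Unified treatment of the asymptotics of
asymmetric kernel density estimators. arXiv:1512.03188.

\bibitem[Khan and Akbar(2021)]{khan}
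Khan, J.~A. and Akbar, A. (2021). Density estimation using Gumbel kernel
estimator. \emph{Open Journal of Statistics}, 11:319--328.

\bibitem[Parzen(1962)]{parzen}
Parzen, E. (1962). On estimation of a probability density function and mode.
\emph{The Annals of Mathematical Statistics}, 33:1065--1076.

\bibitem[Rosenblatt(1956)]{rosenblatt}
Rosenblatt, M. (1956). Remarks on some nonparametric estimates of a density
function. \emph{The Annals of Mathematical Statistics}, 27:832--837.

\bibitem[Scaillet(2004)]{scaillet}
Scaillet, O. (2004). Density estimation using inverse and reciprocal inverse
Gaussian kernels. \emph{Journal of Nonparametric Statistics}, 16:217--226.

\end{thebibliography}

\end{document}
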